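# A one-step proof that sliced inverse regression maximizes a normal likelihood

Claude

*Autonomous unpublished manuscript*

**Abstract.** Suppose that the slices are independent normal samples with a common covariance matrix and with means in an affine manifold of given dimension, and that the within-slice sample covariance matrix is nonsingular. We give a short proof of the known fact that sliced inverse regression then yields the maximum likelihood estimate. A truncation of eigenvalues reduces the whole maximization to the inequality $t\geqslant 1+\ln t$. The case of equality identifies all the maximizers, including when eigenvalues are tied.

*Keywords:* Sliced inverse regression; Maximum likelihood; Reduced rank

## 1. Introduction

Non-parametric regression of a response $y$ on a vector $\mathbf x\in\mathbb R^p$ is difficult when $p$ is large. It becomes manageable if $\mathbf x$ can be replaced by a few linear combinations $\boldsymbol\beta_1'\mathbf x,\ldots,\boldsymbol\beta_K'\mathbf x$. The sliced inverse regression (SIR) algorithm of Li (1991) estimates the span of the $\boldsymbol\beta_i$ by grouping the observations according to $y$ and comparing the group means of $\mathbf x$.

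Szretter and Yohai (2009) considered the model in which the groups are normal samples with a common covariance matrix $\Sigma$ and with means in a $K$-dimensional affine manifold. They computed the maximum likelihood estimates and showed that these reproduce SIR. Cook and Forzani (2008), building on Cook (2007), reached this conclusion through principal fitted components, and Bernard-Michel et al. (2009) treated a single direction. The maximization problem itself goes back to Anderson (1951). It also appears in the study of functional relationships (Healy, 1980; Villegas, 1982) and of canonical variates (Campbell, 1984).

The proofs of global optimality known to us proceed in stages. Szretter and Yohai (2009) and Cook and Forzani (2008) fix $\Sigma$, use the optimality of principal components, and then optimize over $\Sigma$ a function involving ordered eigenvalues. The shortest route we know eliminates $\Sigma$ first, by means of the inequality

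$$\operatorname{trace}(X)\geqslant p+\ln|X|. \tag{1}$$

This holds for every positive definite $p\times p$ matrix $X$, with equality only at $X=I_p$, as is seen by summing $t\geqslant1+\ln t$ over the eigenvalues of $X$. A determinant must then be minimized under a rank constraint. That is done with a separation theorem for singular values (Rao, 1979; Reinsel and Velu, 1998), or with determinant identities and an extremal result for ratios of determinants (Johansen, 1995; see also Hansen, 2008).

In this paper we show that the second stage can be omitted. A single application of (1), to a suitable matrix, bounds the likelihood in all the parameters at once. No profile likelihood, interlacing theorem, majorization argument or low-rank approximation theorem is needed. We assume only that the within-slice sample covariance matrix is nonsingular. When the between-slice matrix is also nonsingular, as the formulas of Szretter and Yohai (2009) require, we obtain every part of their Theorems 1 and 2, with two slips of wording corrected in Remark 2.

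Section 2 recalls the algorithm and fixes the notation. Section 3 states the results and discusses the sources of the argument. The proofs are in the Appendix.

## 2. The sliced inverse regression algorithm

Fix $1\leqslant K\leqslant p$. Divide the range of $y$ into $H$ intervals, and let $\mathbf x_{hj}$, $1\leqslant j\leqslant n_h$, be the covariate vectors whose response falls in the $h$-th interval, where $n_h\geqslant1$. Let $N=\sum_hn_h$, let $\overline{\mathbf x}_h$ be the mean of slice $h$, and let $\overline{\mathbf x}$ be the overall mean. The between-slice and within-slice covariance matrices are

$$B=\frac1N\sum_hn_h(\overline{\mathbf x}_h-\overline{\mathbf x})(\overline{\mathbf x}_h-\overline{\mathbf x})',\qquad W=\frac1N\sum_{h,j}(\mathbf x_{hj}-\overline{\mathbf x}_h)(\mathbf x_{hj}-\overline{\mathbf x}_h)',$$

and the covariance matrix of the whole sample is $\widehat\Psi=B+W$. We assume throughout that $W$ is positive definite. SIR consists of three steps.

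1. Form $\widehat\Phi=\widehat\Psi^{-1/2}B\widehat\Psi^{-1/2}$, the weighted covariance matrix of the standardized slice means.
2. Choose orthonormal eigenvectors $\widehat{\boldsymbol\eta}_1,\ldots,\widehat{\boldsymbol\eta}_p$ of $\widehat\Phi$, with eigenvalues $1>\omega_1\geqslant\cdots\geqslant\omega_p\geqslant0$.
3. Put $\widehat{\boldsymbol\beta}_i=\widehat\Psi^{-1/2}\widehat{\boldsymbol\eta}_i$. The SIR estimate is the span of $\widehat{\boldsymbol\beta}_1,\ldots,\widehat{\boldsymbol\beta}_K$.

We also use the dual basis $\mathbf u_i=\widehat\Psi^{1/2}\widehat{\boldsymbol\eta}_i$. It satisfies $\widehat{\boldsymbol\beta}_i'\mathbf u_j=\delta_{ij}$ and

$$\widehat\Psi=\sum_{i=1}^p\mathbf u_i\mathbf u_i',\qquad B=\sum_{i=1}^p\omega_i\mathbf u_i\mathbf u_i',\qquad W=\sum_{i=1}^p(1-\omega_i)\mathbf u_i\mathbf u_i'. \tag{2}$$

Conversely, any vectors $\mathbf u_i$ and nonincreasing numbers $\omega_i$ satisfying (2) come from a choice allowed in step 2, namely $\widehat{\boldsymbol\eta}_i=\widehat\Psi^{-1/2}\mathbf u_i$.

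## 3. The SIR estimate as a maximizer of the likelihood

Consider the model in which the $\mathbf x_{hj}$ are independent and

$$\mathbf x_{hj}\sim\mathrm N_p(\boldsymbol\mu_h,\Sigma),\qquad\boldsymbol\mu_h\in\mathscr V^*+\mathbf a. \tag{3}$$

The $K$-dimensional subspace $\mathscr V^*$, the vector $\mathbf a$, the means $\boldsymbol\mu=(\boldsymbol\mu_1,\ldots,\boldsymbol\mu_H)$ and the positive definite matrix $\Sigma$ are all unknown.

Let $P=\sum_{i\leqslant K}\mathbf u_i\widehat{\boldsymbol\beta}_i'$. This is the projection that fixes $\mathbf u_1,\ldots,\mathbf u_K$ and annihilates the other $\mathbf u_i$. Define

$$\widehat{\mathscr V}^*=\operatorname{span}(\mathbf u_1,\ldots,\mathbf u_K),\qquad\widehat{\boldsymbol\mu}_h=\overline{\mathbf x}+P(\overline{\mathbf x}_h-\overline{\mathbf x}),\qquad\widehat\Sigma=\sum_{i\leqslant K}(1-\omega_i)\mathbf u_i\mathbf u_i'+\sum_{i>K}\mathbf u_i\mathbf u_i'. \tag{4}$$

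When $B$ is nonsingular we also write, following Szretter and Yohai (2009),

$$B^{-1/2}WB^{-1/2}=C\operatorname{diag}(\theta_1,\ldots,\theta_p)C',\qquad\theta_1\geqslant\cdots\geqslant\theta_p, \tag{5}$$

where $C=[\mathbf c_1\cdots\mathbf c_p]$ is orthogonal, and we put $C_{p-K}=[\mathbf c_1\cdots\mathbf c_{p-K}]$.

**Theorem 1.** *Let $W$ be positive definite. The maximizers $(\mathscr V^*,\boldsymbol\mu,\Sigma)$ of the likelihood of model (3) are exactly the triples (4), as the eigenvectors range over the choices allowed in step 2. The maximizer is unique if $K=p$ or $\omega_K>\omega_{K+1}$. Moreover, the following hold.*

(a) *If $B$ is nonsingular, the maximum likelihood estimates of $\Sigma$ are exactly the matrices*
$$\widehat\Sigma=W+B^{1/2}C_{p-K}C_{p-K}'B^{1/2}$$
*with $C$ as in (5).*

(b) *Suppose that $\operatorname{rank}B\geqslant K$. Given a maximizer, let $\widehat{\mathbf t}_1,\ldots,\widehat{\mathbf t}_p$ be any orthonormal eigenvectors of $\widehat\Sigma^{-1/2}B\widehat\Sigma^{-1/2}$, in nonincreasing order of their eigenvalues, and let $\widehat T_K=[\widehat{\mathbf t}_1\cdots\widehat{\mathbf t}_K]$. Then the columns of $\widehat\Sigma^{1/2}\widehat T_K$ span $\widehat{\mathscr V}^*$, and*
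$$\widehat{\boldsymbol\mu}_h=\overline{\mathbf x}+\widehat\Sigma^{1/2}\widehat T_K\widehat T_K'\widehat\Sigma^{-1/2}(\overline{\mathbf x}_h-\overline{\mathbf x}).$$
*This is the orthogonal projection of $\overline{\mathbf x}_h$ on $\widehat{\mathscr V}^*+\overline{\mathbf x}$ for the inner product $\mathbf v'\widehat\Sigma^{-1}\mathbf w$.*

(c) *In the setting of (b), for $1\leqslant i\leqslant p$, the vector $\widehat\Sigma^{1/2}\widehat{\mathbf t}_i$ is an eigenvector of $BW^{-1}$ with eigenvalue $\omega_i/(1-\omega_i)$. If $B$ is nonsingular, this eigenvalue equals $1/\theta_{p-i+1}$.*

(d) *Every maximizer satisfies*
$$\widehat\Sigma=\frac1N\sum_{h,j}(\mathbf x_{hj}-\widehat{\boldsymbol\mu}_h)(\mathbf x_{hj}-\widehat{\boldsymbol\mu}_h)',\qquad\frac1N\sum_{h,j}(\mathbf x_{hj}-\widehat{\boldsymbol\mu}_h)'\widehat\Sigma^{-1}(\mathbf x_{hj}-\widehat{\boldsymbol\mu}_h)=p.$$

**Remark 1.** For nonsingular $B$, which forces $H>p$, parts (a)–(d) are Theorem 1 of Szretter and Yohai (2009). An equivalent form of (4) is given by Cook and Forzani (2008, Section 3.1), who allow $B$ to be singular and assume that the nonzero eigenvalues are distinct.

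Our proof starts from the observation that the residual variance is at least the within-slice variance in every direction, and at least the total variance in the directions orthogonal to $\mathscr V^*$. This division into two kinds of directions is familiar from likelihood treatments of discriminant analysis (Campbell, 1984; Kumar and Andreou, 1998). The simplification comes from rescaling the second kind, so that one truncated matrix serves as a lower bound for both. Using the $K$-th eigenvalue as a threshold is an idea borrowed from the usual proof of the maximum principle of Fan (1949), although that principle is not used here. We have not seen the truncation applied to this likelihood.

The link with SIR can now be read from (4).

**Theorem 2.** *Let $W$ be positive definite. For each choice of eigenvectors in step 2, the SIR estimate equals $\widehat\Psi^{-1}\widehat{\mathscr V}^*$, where $\widehat{\mathscr V}^*$ is the corresponding maximum likelihood estimate. It is spanned by eigenvectors of $W^{-1}B$, that is, left eigenvectors of $BW^{-1}$, belonging to the $K$ largest eigenvalues.*

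**Remark 2.** Theorem 2 of Szretter and Yohai (2009) refers simply to eigenvectors of $BW^{-1}$. These must be left eigenvectors, since the right ones span $\widehat{\mathscr V}^*$, as their own proof shows. For example, if $K=1$,

$$W=\begin{pmatrix}1&0\\0&4\end{pmatrix}\quad\text{and}\quad B=\begin{pmatrix}2&2\\2&8\end{pmatrix},$$

then the SIR direction is $(2,1)'$, whereas the leading right eigenvector of $BW^{-1}$ is $(1,2)'$. Also, the verbal description in their Theorem 1(b) names $\overline{\mathbf x}_h-\overline{\mathbf x}$ as the point projected on the manifold. Their displayed formula, which is the one above, projects $\overline{\mathbf x}_h$.

## Appendix

For symmetric matrices, $X\preceq Y$ means that $Y-X$ is positive semidefinite.

**Proof of Theorem 1.** The log-likelihood is $-\frac N2\{p\ln2\pi+F(\boldsymbol\mu,\Sigma)\}$, where

$$F(\boldsymbol\mu,\Sigma)=\ln|\Sigma|+\operatorname{trace}\{\Sigma^{-1}S(\boldsymbol\mu)\},\qquad S(\boldsymbol\mu)=\frac1N\sum_{h,j}(\mathbf x_{hj}-\boldsymbol\mu_h)(\mathbf x_{hj}-\boldsymbol\mu_h)'.$$

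Any triple (4) satisfies the constraints of the model. Since $\overline{\mathbf x}_h-\widehat{\boldsymbol\mu}_h=(I_p-P)(\overline{\mathbf x}_h-\overline{\mathbf x})$, we get from (2)

$$S(\widehat{\boldsymbol\mu})=W+(I_p-P)B(I_p-P)'=W+\sum_{i>K}\omega_i\mathbf u_i\mathbf u_i'=\widehat\Sigma. \tag{6}$$

Hence $F(\widehat{\boldsymbol\mu},\widehat\Sigma)=p+\ln|\widehat\Sigma|$, and we have to show that $F$ is never smaller.

*The lower bound.* Put

$$c=1-\omega_K>0,\qquad M=\sum_{i=1}^p\min(1-\omega_i,\,c)\,\mathbf u_i\mathbf u_i'.$$

The minimum is $1-\omega_i$ for $i\leqslant K$ and $c$ for $i>K$. Thus $M$ is positive definite, and comparing coefficients with (2) and (4) gives

$$M\preceq W,\qquad M\preceq c\widehat\Psi,\qquad|M|=c^{p-K}|\widehat\Sigma|. \tag{7}$$

Take any $(\mathscr V^*,\boldsymbol\mu,\Sigma)$ allowed by the model, and write $S=S(\boldsymbol\mu)$. For every vector $\mathbf g$ we have $\mathbf g'S\mathbf g=N^{-1}\sum_{h,j}(\mathbf g'\mathbf x_{hj}-\mathbf g'\boldsymbol\mu_h)^2$. If $\mathbf g\perp\mathscr V^*$, then $\mathbf g'\boldsymbol\mu_h$ does not depend on $h$. A sum of squared deviations is smallest about the mean, and only there, so

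$$\begin{aligned}
\mathbf g'S\mathbf g&\geqslant\mathbf g'W\mathbf g&&\text{for all }\mathbf g,&&\text{with equality only if }\mathbf g'\boldsymbol\mu_h=\mathbf g'\overline{\mathbf x}_h\text{ for all }h,\\
\mathbf g'S\mathbf g&\geqslant\mathbf g'\widehat\Psi\mathbf g&&\text{for }\mathbf g\perp\mathscr V^*,&&\text{with equality only if }\mathbf g'\boldsymbol\mu_h=\mathbf g'\overline{\mathbf x}\text{ for all }h.
\end{aligned} \tag{8}$$

Apply the Gram–Schmidt process for the inner product $\mathbf v'\Sigma\mathbf w$, starting from a basis of the Euclidean orthogonal complement of $\mathscr V^*$. After rescaling, this gives a matrix $G=[\mathbf g_1\cdots\mathbf g_p]$ with

$$\mathbf g_{K+1},\ldots,\mathbf g_p\perp\mathscr V^*,\qquad G'\Sigma G=\operatorname{diag}(I_K,\,c^{-1}I_{p-K}). \tag{9}$$

Then $\Sigma^{-1}=G\operatorname{diag}(I_K,\,cI_{p-K})G'$ and $|G|^2=c^{K-p}/|\Sigma|$. Using (8), (7) and (1) in turn,

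$$\begin{aligned}
\operatorname{trace}(\Sigma^{-1}S)&=\sum_{i\leqslant K}\mathbf g_i'S\mathbf g_i+c\sum_{i>K}\mathbf g_i'S\mathbf g_i\\
&\geqslant\sum_{i\leqslant K}\mathbf g_i'W\mathbf g_i+c\sum_{i>K}\mathbf g_i'\widehat\Psi\mathbf g_i\\
&\geqslant\operatorname{trace}(G'MG)\\
&\geqslant p+\ln|G'MG|=p+\ln|\widehat\Sigma|-\ln|\Sigma|.
\end{aligned} \tag{10}$$

Thus $F(\boldsymbol\mu,\Sigma)\geqslant p+\ln|\widehat\Sigma|$, and every triple (4) maximizes the likelihood.

*The case of equality.* Let $(\mathscr V^*,\boldsymbol\mu,\Sigma)$ be any maximizer. Then the three inequalities in (10) are equalities for every $G$ satisfying (9). The third gives $G'MG=I_p$. By (7), the second gives $W\mathbf g_i=M\mathbf g_i$ for $i\leqslant K$ and $c\widehat\Psi\mathbf g_i=M\mathbf g_i$ for $i>K$. Therefore

$$c\,G'\widehat\Psi G=\operatorname{diag}(R_1,I_{p-K}),\qquad G'WG=\operatorname{diag}(I_K,R_2), \tag{11}$$

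where $R_1\succeq I_K$ and $R_2\succeq I_{p-K}$, again by (7).

Orthogonal transformations within each of the two groups of columns of $G$ preserve (9). We may therefore take $R_1$ diagonal with nonincreasing entries, and $R_2$ diagonal with nondecreasing entries. Now $G$ diagonalizes both $\widehat\Psi$ and $W$. The ratios $\mathbf g_i'W\mathbf g_i/\mathbf g_i'\widehat\Psi\mathbf g_i$ are the diagonal entries of $cR_1^{-1}$ followed by those of $cR_2$, so they are nondecreasing. Since $\widehat\Phi=I_p-\widehat\Psi^{-1/2}W\widehat\Psi^{-1/2}$, the normalized vectors $\widehat\Psi^{1/2}\mathbf g_i$ are an allowed choice in step 2.

Form (4) with this choice, for which $\widehat{\boldsymbol\beta}_i$ is a multiple of $\mathbf g_i$. We compare the three components.

- The subspaces $\mathscr V^*$ and $\widehat{\mathscr V}^*$ both have orthogonal complement $\operatorname{span}(\mathbf g_{K+1},\ldots,\mathbf g_p)$, so they coincide.
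- By (8) and equality in the first inequality of (10), $\mathbf g_i'\boldsymbol\mu_h$ equals $\mathbf g_i'\overline{\mathbf x}_h$ for $i\leqslant K$ and $\mathbf g_i'\overline{\mathbf x}$ for $i>K$. The same holds for $\widehat{\boldsymbol\mu}_h$, so $\boldsymbol\mu_h=\widehat{\boldsymbol\mu}_h$.
- By (2) and (4), $\widehat\Sigma\mathbf g_i$ equals $W\mathbf g_i$ for $i\leqslant K$ and $\widehat\Psi\mathbf g_i$ for $i>K$. Then (11) and (9) give $G'\widehat\Sigma G=G'\Sigma G$, so $\Sigma=\widehat\Sigma$.

If $K=p$ or $\omega_K>\omega_{K+1}$, the matrix $P=\widehat\Psi^{1/2}\bigl(\sum_{i\leqslant K}\widehat{\boldsymbol\eta}_i\widehat{\boldsymbol\eta}_i'\bigr)\widehat\Psi^{-1/2}$ does not depend on the choice in step 2. By (4) and (6), $P$ determines the maximizer, which is then unique.

The maximization is complete. Parts (a)–(d) restate (4) in other notation.

*Proof of* (a): The decomposition (5), with $C$ orthogonal, is equivalent to

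$$B=\sum_k(B^{1/2}\mathbf c_k)(B^{1/2}\mathbf c_k)',\qquad W=\sum_k\theta_k(B^{1/2}\mathbf c_k)(B^{1/2}\mathbf c_k)'.$$

Hence the relations

$$B^{1/2}\mathbf c_{p-i+1}=\omega_i^{1/2}\mathbf u_i,\qquad\theta_{p-i+1}=(1-\omega_i)/\omega_i \tag{12}$$

put the decompositions (5) and (2) in one-to-one correspondence. They turn the sum $\sum_{i>K}\omega_i\mathbf u_i\mathbf u_i'$ in (6) into $B^{1/2}C_{p-K}C_{p-K}'B^{1/2}$.

*Proof of* (b) *and* (c): By (2) and (4),

$$BW^{-1}\mathbf u_i=\frac{\omega_i}{1-\omega_i}\mathbf u_i,\qquad B\widehat\Sigma^{-1}\mathbf u_i=\lambda_i\mathbf u_i,\qquad\text{where }\lambda_i=\begin{cases}\omega_i/(1-\omega_i),&i\leqslant K,\\ \omega_i,&i>K.\end{cases}$$

The $\lambda_i$ are nonincreasing. The rank condition gives $\omega_K>0$, so $\lambda_K>\lambda_{K+1}$ if $K<p$.

The matrix $B\widehat\Sigma^{-1}$ is similar to $\widehat\Sigma^{-1/2}B\widehat\Sigma^{-1/2}$, and $\mathbf v_i=\widehat\Sigma^{1/2}\widehat{\mathbf t}_i$ is an eigenvector of $B\widehat\Sigma^{-1}$ with eigenvalue $\lambda_i$. So $\mathbf v_i$ is a combination of those $\mathbf u_j$ for which $\lambda_j=\lambda_i$. For each such $j$, the indices $i$ and $j$ are both at most $K$ or both greater than $K$, and hence $\omega_j=\omega_i$. Together with (12), this proves (c).

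It also shows that $P\mathbf v_i=\mathbf v_i$ for $i\leqslant K$ and $P\mathbf v_i=\mathbf 0$ for $i>K$. The $\mathbf v_i$ are an orthonormal basis for the inner product $\mathbf v'\widehat\Sigma^{-1}\mathbf w$. Therefore $P$ is the orthogonal projection, for that inner product, on $\operatorname{span}(\mathbf v_1,\ldots,\mathbf v_K)$. That is, $P=\widehat\Sigma^{1/2}\widehat T_K\widehat T_K'\widehat\Sigma^{-1/2}$. Since the range of $P$ is $\widehat{\mathscr V}^*$, (b) follows.

*Proof of* (d): The first identity is (6). The left side of the second is $\operatorname{trace}\{\widehat\Sigma^{-1}S(\widehat{\boldsymbol\mu})\}=p$. $\square$

**Proof of Theorem 2.** The first assertion holds because $\widehat{\boldsymbol\beta}_i=\widehat\Psi^{-1}\mathbf u_i$. By (2), $B\widehat{\boldsymbol\beta}_i=\omega_i\mathbf u_i$ and $W\widehat{\boldsymbol\beta}_i=(1-\omega_i)\mathbf u_i$. Hence $\widehat{\boldsymbol\beta}_i$ is an eigenvector of $W^{-1}B$ with eigenvalue $\omega_i/(1-\omega_i)$, and these eigenvalues are nonincreasing in $i$. $\square$

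## References

Anderson, T.W., 1951. Estimating linear restrictions on regression coefficients for multivariate normal distributions. Annals of Mathematical Statistics 22, 327–351.

Bernard-Michel, C., Gardes, L., Girard, S., 2009. Gaussian regularized sliced inverse regression. Statistics and Computing 19, 85–98.

Campbell, N.A., 1984. Canonical variate analysis—a general model formulation. Australian Journal of Statistics 26, 86–96.

Cook, R.D., 2007. Fisher lecture: dimension reduction in regression. Statistical Science 22, 1–26.

Cook, R.D., Forzani, L., 2008. Principal fitted components for dimension reduction in regression. Statistical Science 23, 485–501.

Fan, K., 1949. On a theorem of Weyl concerning eigenvalues of linear transformations I. Proceedings of the National Academy of Sciences USA 35, 652–655.

Hansen, P.R., 2008. Reduced-rank regression: a useful determinant identity. CREATES Research Paper 2008-2, University of Aarhus.

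Healy, J.D., 1980. Maximum likelihood estimation of a multivariate linear functional relationship. Journal of Multivariate Analysis 10, 243–251.

Johansen, S., 1995. Likelihood-Based Inference in Cointegrated Vector Autoregressive Models. Oxford University Press, Oxford.

Kumar, N., Andreou, A.G., 1998. Heteroscedastic discriminant analysis and reduced rank HMMs for improved speech recognition. Speech Communication 26, 283–297.

Li, K.C., 1991. Sliced inverse regression for dimension reduction. Journal of the American Statistical Association 86, 316–327.

Rao, C.R., 1979. Separation theorems for singular values of matrices and their applications in multivariate analysis. Journal of Multivariate Analysis 9, 362–377.

Reinsel, G.C., Velu, R.P., 1998. Multivariate Reduced-Rank Regression: Theory and Applications. Springer, New York.

Szretter, M.E., Yohai, V.J., 2009. The sliced inverse regression algorithm as a maximum likelihood procedure. Journal of Statistical Planning and Inference 139, 3570–3578.

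Villegas, C., 1982. Maximum likelihood and least squares estimation in linear and affine functional models. Annals of Statistics 10, 256–265.
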